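# Limit Laws and Efficient Estimation for the Non-parametric Uniform Threshold Quantizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The bin-width of an $L$-level uniform threshold quantizer (UTQ) can be fitted by minimizing the empirical distortion, and Jörnsten and Yu state a root-$n$ central limit theorem for this estimate. We determine its limit law for fixed $L$ and regular sources, namely those with finite variance, a smooth positive density near the thresholds, and a unique non-degenerate optimum. The error is asymptotically the sum of a normal term of order $n^{-1/2}$ and an independent Chernoff term of order $n^{-1/3}$. The second term vanishes only if the optimal UTQ meets the Lloyd-Max condition. In particular, the stated theorem fails for the Laplacian source at every $L\ge3$.

We then construct a better estimate. For $L\ge3$ and regular scale mixtures of a Generalized Gaussian law of given shape, it is asymptotically normal with variance of order $(\log n)/n$, and it is locally asymptotically minimax, constant included. We also find the optimal rate over Hölder classes of order greater than one, at regular sources where the Lloyd-Max condition fails. For Laplacian data and $L\to\infty$, the minimum distortion estimate has a Chernoff limit if $n\log L/L^2\to\infty$, and a limit defined by a Poisson process if this ratio tends to a positive constant.

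**Index terms:** Quantization, non-parametric estimation, cube root asymptotics, scale mixtures, local asymptotic minimax, empirical process.

## 1 Introduction

A forward adaptive subband coder designs a quantizer from each batch of wavelet coefficients, and its performance depends on how accurately that design is estimated. For the unconstrained Lloyd-Max quantizer, Hartigan [8] and Pollard [14] proved root-$n$ asymptotic normality. Practical coders often use a UTQ instead, with equally spaced thresholds and reconstruction at the bin centroids (cf. [13]). The main theorem of Jörnsten and Yu [10] asserts a root-$n$ central limit theorem (CLT) for the UTQ bin-width, from which they conclude that the quantizer is easier to estimate than the density.

Equal spacing, however, changes the problem. A threshold need not lie midway between the adjacent centroids, so the loss of an observation can jump when a threshold passes it. Such jumps are known to produce cube root rates (cf. Chernoff [5], Kim and Pollard [12]). The closest results we know concern the split point of a regression stump, and are due to Bühlmann and Yu [4] and Banerjee and McKeague [1]. We use their method, keeping track of the size of the jumps. For fixed $L$ this gives a single two-term law, valid along all sequences of sources approaching a regular source. It shows exactly when the CLT of [10] is true, and it covers the passage from one rate to the other.

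Our main concern is how well the bin-width can be estimated by *any* method. Subband coefficients are commonly described as Generalized Gaussian (GG) variables whose scale varies with position (cf. [13]). We therefore consider all scale mixtures of a GG law of given shape, with an arbitrary mixing distribution of finite second moment. At every regular source in this class, we prove a CLT for a smoothed estimate. Its variance is the one claimed in [10] plus an explicit multiple of $(\log n)/n$. For $L\ge3$ this multiple is positive, and no estimate can lower it in the local minimax sense. The excess distortion then drops from order $n^{-2/3}$ to order $(\log n)/n$.

Several ingredients come from earlier work. Horowitz [9] used smoothing to accelerate a cube root estimate in binary response models. Sinc-type kernels and efficiency bounds of order $(\log n)/n$ are known for the value of an analytic density (cf. Golubev and Levit [6], Belitser [2]). Spectral cut-off on the logarithmic scale appears in [3]. Lower bounds for analytic classes do not carry over directly to mixtures, since the mixing measure must remain positive. Kim [11] met this difficulty for normal location mixtures, and obtained the rate of the integrated squared error by perturbing the mixing measure. We use the same general idea, with a construction that preserves the exact constant.

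Section 2 treats the minimum distortion estimate. Section 3 introduces the smoothed estimate and gives the lower bounds. Section 4 specializes to Laplacian data, where regularity holds for all $L$ and we can let $L$ grow with $n$. Section 5 concludes, and the longer proofs are in the Appendix.

## 2 Minimum Distortion Estimation

We quantize coefficient magnitudes. A *source* is a distribution $Q$ on $(0,\infty)$ with a density $q$ and a finite second moment. Fix $L\ge2$ and put $N=L-1$. The bins are
$$B_j(t)=[(j-1)t,jt),\quad j\le N,\qquad B_L(t)=[Nt,\infty).$$
The last bin is unbounded, as in Sections 2 and 4 of [10]. Let $c_j(t)$ be the centroid of $B_j(t)$ under $Q$, or its left endpoint if it has no mass. The loss and the distortion are
$$f_t(x)=\sum_{j=1}^L(x-c_j(t))^2\,1\{x\in B_j(t)\},\qquad F_Q(t)=Qf_t .$$

Let $P_n$ be the empirical measure of $n$ i.i.d. observations, with centroids $\hat c_j(t)$, and put $\hat F_n=F_{P_n}$. Two estimates are considered in [10]. The first, $\hat t_n$, uses the true centroids and minimizes $P_nf_t$ over $t>0$, say to within $n^{-2}$. The second, $\hat t_n^e$, minimizes $\hat F_n$ and is computable from the data. Any measurable choice of either is allowed.

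**Definition 2.1** *A source $P$ with density $p$ is **regular** if*

1. *$F_P$ has a unique minimizer $t^*\in(0,\infty)$;*
2. *$p$ is positive and continuously differentiable near $t^*,2t^*,\dots,Nt^*$;*
3. *$V=F_P''(t^*)>0$.*

For such a $P$, fix a compact interval $T\subset(0,\infty)$ with $t^*$ in its interior. Take it so short that $T,2T,\dots,NT$ are disjoint, $p$ is positive and $C^1$ in a neighborhood of their union $D$, and $F_P''>0$ on $T$. Put
$$d(Q,P)=\int(1+x^2)|q-p|\,dx+\|q-p\|_{C^1(D)},$$
and write $Q_n\to P$ if $d(Q_n,P)\to0$. By Lemma A.1, $F_Q$ has a unique minimizer $t^*(Q)$ when $d(Q,P)$ is small. We write $t_n^*=t^*(Q_n)$.

The loss varies with $t$ in two ways, described by
$$\Delta_t(x)=-2\sum_{j=1}^Lc_j'(t)(x-c_j(t))\,1\{x\in B_j(t)\},$$
$$J_j(t)=(jt-c_j(t))^2-(jt-c_{j+1}(t))^2,\qquad j\le N .$$

**Proposition 2.1** *If the centroids are continuously differentiable between $s$ and $t$, then*
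$$f_t(x)-f_s(x)=\int_s^t\Delta_r(x)\,dr+\sum_{j=1}^NJ_j(x/j)\big(1\{x<jt\}-1\{x<js\}\big).\tag{1}$$
*If $q$ is positive and continuous near the thresholds $jt$, then*
$$F_Q'(t)=\sum_{j=1}^Nj\,q(jt)\,J_j(t).\tag{2}$$

Proof: For fixed $x$, the function $r\mapsto f_r(x)$ has derivative $\Delta_r(x)$ except at the points $r=x/j$. At such a point $x$ moves from bin $j+1$ to bin $j$, and the function jumps by $J_j(x/j)$. This gives (1). Integrating and using $Q\Delta_r=0$ gives (2). ∎

For a regular $P$, define
$$\tau^2=P\Delta_{t^*}^2,\qquad A^2=\sum_{j=1}^Nj\,p(jt^*)\,J_j(t^*)^2,$$
with $\tau,A\ge0$. Since $c_1'(t^*)>0$, we have $\tau>0$. Let $A_n$ be the quantity $A$ computed for $Q_n$ at $t_n^*$.

Throughout, $\xi$ is standard normal and $Z$ is an independent variable with Chernoff's distribution. This is the continuous distribution of the almost surely unique minimizer of $W(u)+u^2$, where $W$ is two-sided Brownian motion (cf. [7], [12]).

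**Theorem 2.1** *Let $L$ be fixed and $P$ regular, and draw the sample from $Q_n$, where $Q_n\to P$. Then*
$$\sup_x\left|\Pr\big(\hat t_n^e-t_n^*\le x\big)-\Pr\left(\frac{\tau}{V}\,\frac{\xi}{n^{1/2}}+\Big(\frac{2A_n}{V}\Big)^{2/3}\frac{Z}{n^{1/3}}\le x\right)\right|\to0 .$$
*The same holds for $\hat t_n$.*

Proof: See Appendix.

The two terms have the same order when $A_n\asymp n^{-1/4}$. For a fixed source, one of them dominates.

**Corollary 2.1** *Let the sample come from a regular source $P$, with $L$ fixed. The following hold for $\hat t_n^e$, and equally for $\hat t_n$.*

*(a) If the Lloyd-Max condition $2jt^*=c_j(t^*)+c_{j+1}(t^*)$ holds for all $j\le N$, then $A=0$ and*
$$\sqrt n(\hat t_n^e-t^*)\Rightarrow\mathcal N(0,\tau^2/V^2).$$
*This is always the case for $L=2$.*

*(b) Otherwise $A>0$ and*
$$n^{1/3}(\hat t_n^e-t^*)\Rightarrow(2A/V)^{2/3}Z.$$
*This is the case whenever $L\ge3$ and $p$ is strictly decreasing.*

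Proof: We have $J_j=(c_{j+1}-c_j)(2jt-c_j-c_{j+1})$, and the first factor is positive. For $L=2$, equation (2) forces $J_1(t^*)=0$. For $L\ge3$ the first two bins are bounded. A strictly decreasing density then gives $c_1<t/2$ and $c_2<3t/2$, so $J_1>0$. Now apply Theorem 2.1. ∎

**Remark 2.1** Theorem 3.1 of [10] asserts the limit in (a) without the Lloyd-Max condition. The envelope bound for the remainder in its proof omits the sum in (1). By Proposition 4.1 below, the Laplacian source is a counterexample for each $L\ge3$. Corollary 3.1 of [10] also asserts that estimating the centroids adds a positive constant to the limiting variance. Part (a) shows that, where the CLT holds, this constant is zero.

## 3 Efficient Estimation

Equation (2) involves the density at the thresholds, which suggests estimating $F'$ by smoothing. We work with $g(y)=e^yq(e^y)$, the density of $\log X$. Let $K$ be a $C^1$ kernel with
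$$|K(u)|+|K'(u)|\le C/(1+|u|),\tag{3}$$
and let $\Omega=\Omega_n\to\infty$ with $\Omega=o(n^{1/3})$. Define
$$\tilde g_n(y)=\frac{\Omega}{n}\sum_{i=1}^nK\big(\Omega(y-\log X_i)\big),\qquad \Psi_n(t)=\frac1t\sum_{j=1}^N\tilde g_n(\log jt)\,\hat J_j(t),$$
where $\hat J_j$ is $J_j$ with empirical centroids. Put $\eta_n=n^{-1/6}\Omega^{-1/2}$. The **smoothed estimate** $\tilde t_n$ minimizes $|\Psi_n|$ over the positive points of the grid
$$\{\hat t_n^e+k/n:\ k\in\mathbb Z,\ |k|\le n\eta_n\}.$$

For $\nu>0$, let $X_0$ have the one-sided GG density $e^{-x^\nu}/\Gamma(1+1/\nu)$. Let $\mathcal M_\nu$ be the class of laws of $SX_0$, where $S>0$ is independent of $X_0$ and $ES^2<\infty$.

For $0<a\le1$ the function $e^{-z^a}$ is completely monotone. By Bernstein's theorem, $\mathcal M_\nu$ therefore contains all GG laws of shape at most $\nu$. Thus $\mathcal M_2$ covers the range of shapes reported for subbands in [10]. Every density in $\mathcal M_\nu$ is smooth, positive and strictly decreasing on $(0,\infty)$. Consequently $A>0$ at every regular member when $L\ge3$.

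**Theorem 3.1** *Fix $L\ge2$ and $\nu>0$, and use*
$$K(u)=\frac{\sin u}{\pi u},\qquad \Omega=\frac{\nu\log n+2\log\log n}{\pi}.$$
*Let $P\in\mathcal M_\nu$ be regular, and draw the sample from $Q_n\in\mathcal M_\nu$, where $Q_n\to P$. Then*
$$\frac{\tilde t_n-t_n^*}{\sigma_n}\Rightarrow\mathcal N(0,1),\qquad \sigma_n^2=\frac1{nV^2}\left(\tau^2+\frac{\nu A^2}{\pi^2t^*}\log n\right).$$

Proof: See Appendix.

The next theorem shows that neither the logarithm nor its coefficient can be improved.

**Theorem 3.2** *Fix $L\ge3$, let $P\in\mathcal M_\nu$ be regular, and put $\mathcal U_\varepsilon=\{Q\in\mathcal M_\nu:d(Q,P)\le\varepsilon\}$. Let $\ell\ge0$ be bounded, continuous and non-decreasing. For all small $\varepsilon>0$ and all estimates $\bar t_n$,*
$$\liminf_{n\to\infty}\ \sup_{Q\in\mathcal U_\varepsilon}E_Q\,\ell\left(\frac{|\bar t_n-t^*(Q)|}{\sigma_n}\right)\ge E\,\ell(|\xi|).$$
*The estimate of Theorem 3.1 attains the bound:*
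$$\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \sup_{Q\in\mathcal U_\varepsilon}E_Q\,\ell\left(\frac{|\tilde t_n-t^*(Q)|}{\sigma_n}\right)=E\,\ell(|\xi|).$$

Proof: See Appendix.

The gain carries over to distortion. On a new observation from $P$, the UTQ with width $t$ and empirical centroids has excess distortion
$$\mathcal E_n(t)=F_P(t)-F_P(t^*)+\sum_{j=1}^LP(B_j(t))\,(\hat c_j(t)-c_j(t))^2 .$$

**Corollary 3.1** *For fixed $L\ge3$ and a sample from a regular $P\in\mathcal M_\nu$, with $\tilde t_n$ as in Theorem 3.1,*
$$n^{2/3}\,\mathcal E_n(\hat t_n^e)\Rightarrow\frac V2\Big(\frac{2A}V\Big)^{4/3}Z^2,\qquad \frac n{\log n}\,\mathcal E_n(\tilde t_n)\Rightarrow\frac{\nu A^2}{2\pi^2t^*V}\,\xi^2 .$$

Proof: The sum in $\mathcal E_n$ is $O_p(1/n)$ uniformly on $T$, by Lemma A.1. Expand $F_P$ to second order and apply Corollary 2.1 and Theorem 3.1. ∎

Without the mixture structure, the bin-width has the same optimal rate as the value of the density at a point, provided $A>0$. Let $\mathcal H_\beta(R)$ be the class of sources whose Hölder norm satisfies $\|q\|_{C^\beta(D)}\le R$.

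**Theorem 3.3** *Fix $L$ and $\beta>1$, and let $P$ be regular with $\|p\|_{C^\beta(D)}<R$.*

*(a) Take $\Omega=n^{1/(2\beta+1)}$ and a compactly supported $C^1$ kernel with $\int K=1$ and $\int u^kK(u)\,du=0$ for integers $1\le k\le\beta$. If the sample comes from $Q_n\in\mathcal H_\beta(R)$ and $Q_n\to P$, then*
$$\tilde t_n-t_n^*=O_p\big(n^{-1/2}+A_nn^{-\beta/(2\beta+1)}\big).$$

*(b) If $A>0$, there is $c>0$ such that for all small $\varepsilon>0$ and all estimates $\bar t_n$,*
$$\liminf_{n\to\infty}\ \sup_{Q\in\mathcal H_\beta(R),\ d(Q,P)\le\varepsilon}\ {\Pr}_Q\big(|\bar t_n-t^*(Q)|\ge c\,n^{-\beta/(2\beta+1)}\big)\ge\tfrac14 .$$

Proof: See Appendix.

## 4 Results for Laplacian Data

After scaling, the magnitude of a Laplacian variable has density $p(x)=e^{-x}$. Put $\psi(t)=t^2/(4\sinh^2(t/2))$. Direct integration gives
$$c_1(t)=1-\frac t{e^t-1},\qquad c_j(t)=(j-1)t+c_1(t)\quad(j\le N),\qquad c_L(t)=Nt+1 .$$
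The conditional variance is $1-\psi(t)$ in each bounded bin and $1$ in the last bin. Hence
$$F_P(t)=(1-\psi(t))(1-e^{-Nt})+e^{-Nt}=1-\psi(t)(1-e^{-Nt}).\tag{4}$$

**Proposition 4.1** *The Laplacian source is regular for every $L\ge2$. As $L\to\infty$, the last threshold $b^*=Nt^*$ satisfies*
$$b^*\sim2\log N,\qquad e^{-b^*}\sim\frac{b^*}{6N^2}.\tag{5}$$

Proof: The function $1-F_P$ is positive and tends to zero at $0$ and at $\infty$. Since $2\sinh(t/2)>t$,
$$\big(\log(1-F_P)\big)''=-\frac2{t^2}+\frac1{2\sinh^2(t/2)}-\frac{N^2}{4\sinh^2(Nt/2)}<0 .$$
So the minimizer is unique and $V>0$. It solves
$$N/(e^{Nt}-1)=\coth(t/2)-2/t .$$
The right side increases from $0$ to $1$ and is asymptotic to $t/6$ at zero. This forces $t^*\to0$ and $b^*\to\infty$, and (5) follows. ∎

Theorems 3.1 and 3.2 thus apply to the Laplacian source for all $L\ge3$ and $\nu\ge1$, with no condition left to check.

As an illustration, for $L=3$ the formulas give $t^*\approx1.207$, $V\approx0.474$, $\tau^2\approx1.62$ and $A^2\approx0.065$. Using $EZ^2\approx0.264$ from [7], the approximating laws of $\hat t_n^e$ and $\tilde t_n$ have variances of about
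$$\frac{7.2}n+\frac{0.29}{n^{2/3}}\qquad\text{and}\qquad\frac{7.2+0.024\,\nu\log n}{n}.$$
The cube root term overtakes the normal term only near $n=15{,}000$. In smaller batches it could be taken for a modest upward shift of a root-$n$ variance curve. This may bear on the shift reported in [10] for $L=8$ and $20$, but we have not repeated those simulations.

When $L$ grows, the relevant sample size is the expected number of observations in the last bin,
$$m_n=ne^{-b^*}\sim\frac{n\log L}{3L^2}.$$

**Theorem 4.1** *Let the source be Laplacian and $L=L_n\to\infty$. Let $\hat u_n=N(\hat t_n^e-t^*)$ be the error in the last threshold.*

*(a) If $m_n\to\infty$, then $m_n^{1/3}\hat u_n\Rightarrow2^{2/3}Z$.*

*(b) Suppose $m_n\to m\in(0,\infty)$. Let $Y_1>Y_2>\cdots$ be the points of a Poisson process on $\mathbb R$ with intensity $me^{-y}$. Then $\hat u_n\Rightarrow Y_{k^*}$, where $k^*$ is the almost surely unique index minimizing*
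$$z_k=Y_k+\frac1m\min_c\sum_{i<k}(Y_i-c)^2 .$$

Proof: See Appendix.

## 5 Concluding Remarks

For regular sources and fixed $L$, minimum distortion design of a UTQ has the parametric rate exactly when the optimal UTQ satisfies the Lloyd-Max condition. Otherwise the bin-width depends on the density at the thresholds, and its attainable accuracy depends on the smoothness of the source. For GG scale mixtures and $L\ge3$, the unavoidable loss is a factor of order $\log n$ in asymptotic variance, and the smoothed estimate attains the best constant.

We have verified regularity for the Laplacian source. For other GG shapes, uniqueness and non-degeneracy of the optimum remain hypotheses. The smoothed estimate takes $\nu$ or $\beta$ as given. Efficient estimation with growing $L$, entropy constraints and dependent data are not treated here.

## Appendix

Write $\mathbb G_n=\sqrt n(P_n-Q)$, where $Q$ is the law of the sample. The constants $c,C>0$ do not depend on $n$ and may change from line to line. Weak convergence of processes refers to the uniform norm on compact sets. We use the following standard results.

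**Theorem A.1**

*(i) For $w\in L^2(Q)$, we have $E\sup_I|\mathbb G_n(w1_I)|\le C\|w\|_{L^2(Q)}$, where $I$ ranges over intervals and $C$ is universal.*

*(ii) Let $\mathbb U_n$ be the uniform empirical process. Suppose $\epsilon_n\to0$, $n\epsilon_n\to\infty$ and $\min(v_n,1-v_n)/\epsilon_n\to\infty$. Then $\epsilon_n^{-1/2}\{\mathbb U_n(v_n+\epsilon_nu)-\mathbb U_n(v_n)\}\Rightarrow W(u)$.*

*(iii) Let $M_n$ be random and $\bar M_n$ deterministic functions on an interval, with $\bar M_n(t)-\bar M_n(t_n)\ge c(t-t_n)^2$ and*
$$E\sup_{|t-t_n|\le\delta}\big|(M_n-\bar M_n)(t)-(M_n-\bar M_n)(t_n)\big|\le\varphi_n(\delta).$$
*Suppose $\varphi_n(\delta)/\delta$ is non-increasing and $\varphi_n(s_n)\le Cs_n^2$. If $\bar t_n$ lies in the interval with probability tending to one and $M_n(\bar t_n)\le M_n(t_n)+O_p(s_n^2)$, then $\bar t_n-t_n=O_p(s_n)$.*

*(iv) Suppose $M_n\Rightarrow M$, where $M$ is continuous and has a unique minimizer. Then any tight sequence minimizing $M_n$ to within $o_p(1)$ converges in law to that minimizer.*

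*(v) Suppose that for each $\theta\in\mathbb R$, under $Q_{n,0}^n$,*
$$\log\frac{dQ_{n,\theta}^n}{dQ_{n,0}^n}=\theta\Lambda_n-\frac{\theta^2}2+o_p(1),\qquad\Lambda_n\Rightarrow\mathcal N(0,1).\tag{6}$$
*Suppose also that the parameters $t_n(\theta)$ satisfy $(t_n(\theta)-t_n(0))/\sigma_n\to-\theta$. Then for any estimates $\bar t_n$ and any $\ell$ as in Theorem 3.2,*
$$\sup_{\Theta\ \mathrm{finite}}\ \liminf_n\ \max_{\theta\in\Theta}E_{n,\theta}\,\ell\big(|\bar t_n-t_n(\theta)|/\sigma_n\big)\ge E\,\ell(|\xi|).$$

Proof: These are special cases of Theorems 2.14.1, 2.11.22, 3.4.1, 3.2.2 and 3.11.5 of [15], respectively.

Until the proof of Theorem 4.1, $L$ is fixed, $P$ is regular and $Q_n\to P$. The functions $c_j$, $J_j$, $f_t$ and $\Delta_t$ refer to $Q_n$, and $\Delta=\Delta_{t_n^*}$. The two empirical criteria differ by
$$R_n(t)=P_nf_t-\hat F_n(t)=\sum_{j=1}^LP_n(B_j(t))\,(\hat c_j(t)-c_j(t))^2\ge0 .\tag{7}$$

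**Lemma A.1**

*(a) The centroids and $F_{Q_n}$ converge in $C^2(T)$ to those of $P$. For large $n$ the minimizer $t_n^*$ is unique. Moreover $t_n^*\to t^*$, $A_n\to A$ and $Q_n\Delta^2\to\tau^2$, and $\Delta^2$ is uniformly integrable under $Q_n$.*

*(b) Both $\hat t_n$ and $\hat t_n^e$ tend to $t^*$ in probability.*

*(c) Uniformly on $T$, $\hat c_j-c_j=O_p(n^{-1/2})$ and $R_n=O_p(1/n)$. If $\epsilon_n\to0$, then uniformly for $|t-t_n^*|\le\epsilon_n$,*
$$\hat c_j(t)-c_j(t)=\frac{P_n\big[(x-c_j(t_n^*))1_{B_j(t_n^*)}\big]}{Q_n(B_j(t_n^*))}+o_p(n^{-1/2}),\qquad R_n(t)-R_n(t_n^*)=o_p(1/n).$$

Proof: For a distribution $\mu$ and an interval $I$, put $v_\mu(I)=\min_c\int_I(x-c)^2d\mu$. Then $F_\mu(t)=\sum_jv_\mu(B_j(t))$. The best $c$ for $I\cap[0,M]$ can be taken in $[0,M]$, so
$$0\le v_\mu(I)-v_\mu(I\cap[0,M])\le\int_{I\cap(M,\infty)}x^2\,d\mu .$$
This truncation shows that $F_P$ is continuous and tends to $\mathrm{Var}_PX$ at $0$ and at $\infty$. Since $F_P\le\mathrm{Var}_PX$, its unique minimum is well separated.

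Let $\|\mu-P\|_*$ be the supremum of $|\int_Ix^k\,d(\mu-P)|$ over intervals $I$ and $k=0,1,2$. The same truncation gives
$$\sup_{t>0}|F_\mu(t)-F_P(t)|\le L(1+M)^2\|\mu-P\|_*+\int_{(M,\infty)}x^2\,d(\mu+P).$$
Thus $\|\mu-P\|_*\to0$ implies uniform convergence of $F_\mu$ to $F_P$. This applies to $Q_n$.

It also applies in probability to $P_n$. Couple each observation maximally with one from $P$. The expected $\|\cdot\|_*$ distance between the two empirical measures is at most $d(Q_n,P)$, and the Glivenko-Cantelli theorem applies to the sample from $P$.

On $T$ the bin probabilities are bounded away from zero. These probabilities and the first moments of the bins converge in $C^2(T)$, and hence so do the centroids. By (2), $F_{Q_n}\to F_P$ in $C^2(T)$. All minimizers of $F_{Q_n}$ approach $t^*$, and $F_{Q_n}$ is eventually strictly convex on $T$. The remaining claims of (a) follow from $|\Delta|\le C(1+x)$ and $d(Q_n,P)\to0$.

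Consistency of $\hat t_n^e$ follows from the uniform convergence. For $\hat t_n$, (7) gives
$$\hat F_n(\hat t_n)\le P_nf_{t^*}+n^{-2}=F_P(t^*)+o_p(1),$$
which suffices.

For (c), put $H_j(t)=\mathbb G_n[(x-c_j(t))1_{B_j(t)}]$, so that $\hat c_j(t)-c_j(t)=n^{-1/2}H_j(t)/P_n(B_j(t))$. By Theorem A.1(i), $H_j=O_p(1)$ and $(P_n-Q_n)B_j(t)=O_p(n^{-1/2})$, uniformly on $T$. Applying it also on windows of length $O(\epsilon_n)$ around the thresholds gives $H_j(t)-H_j(t_n^*)=O_p(\epsilon_n^{1/2})$, uniformly for $|t-t_n^*|\le\epsilon_n$. Together with (7), this proves (c). ∎

**Proof of Theorem 2.1.** For $|r-t_n^*|\le\delta$ in $T$, we have
$$\|\Delta_r-\Delta\|_{L^2(Q_n)}\le C\delta^{1/2},\qquad|J_j(r)-J_j(t_n^*)|\le C\delta,\qquad|J_j(t_n^*)|\le CA_n .$$
By (1) and Theorem A.1(i),
$$\mathbb G_n(f_t-f_{t_n^*})=(t-t_n^*)\mathbb G_n\Delta+\sum_jJ_j(t_n^*)\,\mathbb G_n\big(1\{x<jt\}-1\{x<jt_n^*\}\big)+\mathrm{rem}(t),\tag{8}$$
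where $E\sup_{|t-t_n^*|\le\delta}|\mathrm{rem}(t)|\le C\delta^{3/2}$.

We may therefore apply Theorem A.1(iii) to $P_nf_t$ on $T$, with
$$\varphi_n(\delta)=Cn^{-1/2}(\delta+A_n\delta^{1/2}),\qquad s_n=n^{-1/2}+A_n^{2/3}n^{-1/3}.$$
Both estimates are consistent, and $R_n=O_p(s_n^2)$ uniformly on $T$. So both are within $O_p(s_n)$ of $t_n^*$.

It is enough to prove the theorem along subsequences on which $n^{-1/2}/s_n\to\alpha\in[0,1]$ and $J_j(t_n^*)/(n^{1/2}s_n^{3/2})\to a_j$ for every $j$. Along such a subsequence,
$$\sum_jj\,p(jt^*)\,a_j^2=\lim\frac{A_n^2}{ns_n^3}=(1-\alpha)^3 .$$

Put $t=t_n^*+s_nu$. By the quantile transformation and Theorem A.1(ii), the processes
$$s_n^{-1/2}\,\mathbb G_n\big(1\{x<jt\}-1\{x<jt_n^*\}\big)$$
converge to $\sqrt{jp(jt^*)}\,W_j(u)$, with each $W_j$ a two-sided Brownian motion. Their covariances with one another and with $\mathbb G_n\Delta$ are $O(s_n^{1/2})$. The Lindeberg theorem thus gives joint convergence with $\mathbb G_n\Delta$, and the limits are independent.

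Since $s_n^{3/2}/(n^{1/2}s_n^2)\to0$, (8) and Taylor's formula yield
$$s_n^{-2}P_n(f_t-f_{t_n^*})\Rightarrow\tfrac12Vu^2-\alpha\tau\xi u+(1-\alpha)^{3/2}W(u),$$
with $\xi$ and $W$ independent. By Lemma A.1(c), $s_n^{-2}(\hat F_n(t)-\hat F_n(t_n^*))$ has the same limit.

Let $u_0=\alpha\tau\xi/V$. The process $W(u_0+\cdot)-W(u_0)$ is a two-sided Brownian motion independent of $\xi$. By completing the square and Brownian scaling, the minimizer of the limit has the law of
$$\alpha\frac\tau V\,\xi+(1-\alpha)\Big(\frac2V\Big)^{2/3}Z .$$
By Theorem A.1(iv), this is the limit of both errors divided by $s_n$. It is also the limit of the approximating variable in the theorem divided by $s_n$. Its distribution function is continuous, so the distribution functions converge uniformly. ∎

For the smoothed estimate, let $g_n$ be the density of $\log X$ under $Q_n$, and let $\|K\|$ be the $L^2$ norm. Put
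$$y_j=\log jt_n^*,\qquad r_n=\sqrt{\Omega/n},\qquad e_n=n^{-1/2}+A_nr_n,$$
$$\mathrm{bias}_n=\max_j\sup_{|t-t_n^*|\le2\eta_n}|E\tilde g_n(\log jt)-g_n(\log jt)| .$$

**Lemma A.2** *Assume (3), $\Omega\to\infty$, $\Omega=o(n^{1/3})$ and $\mathrm{bias}_n=O(r_n)$. Then*
$$\tilde t_n-t_n^*=-S_n/V+O_p(A_n\,\mathrm{bias}_n)+o_p(e_n),$$
*for variables $S_n$ satisfying*
$$\sqrt n\,S_n\big/\big(\tau^2+A_n^2\Omega\|K\|^2/t^*\big)^{1/2}\Rightarrow\mathcal N(0,1).$$

Proof: Define
$$k_j(x)=\Omega K(\Omega(y_j-\log x)),\qquad k=\frac1{t_n^*}\sum_jJ_j(t_n^*)k_j,\qquad S_n=(P_n-Q_n)(\Delta+k).$$
The $g_n$ are uniformly bounded and equicontinuous near the $y_j$. By (3), $k_j$ is bounded outside any fixed neighborhood of $jt^*$. Hence
$$Q_nk_j^2\sim\Omega\|K\|^2\,jt^*p(jt^*),$$
while $Q_n|k_j|$, $Q_n|k_j\Delta|$ and, for $i\ne j$, $Q_n|k_ik_j|$ are $O(\log\Omega)$. Since $|J_j(t_n^*)|\le CA_n$,
$$\mathrm{Var}(\Delta+k)\sim\tau^2+A_n^2\Omega\|K\|^2/t^* .$$
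Also $\sup|k|\le CA_n\Omega=o(\{n(1+A_n^2\Omega)\}^{1/2})$, and $\Delta^2$ is uniformly integrable. The Lindeberg theorem gives the stated limit. In particular $S_n=O_p(e_n)$.

All estimates below are uniform for $|t-t_n^*|\le2\eta_n$. The choice of $\eta_n$ gives
$$n^{-1/3}+r_n=o(\eta_n),\qquad\eta_n\Omega\to0,\qquad r_n\eta_n=n^{-2/3}.\tag{9}$$
By (2),
$$\Psi_n(t)-F_{Q_n}'(t)=\sum_jjq_n(jt)(\hat J_j-J_j)(t)+\frac1t\sum_j(\tilde g_n-g_n)(\log jt)\,\hat J_j(t).\tag{10}$$

To treat the first sum, differentiate the centroids:
$$Q_n(B_j(t))\,c_j'(t)=jq_n(jt)(jt-c_j)-(j-1)q_n((j-1)t)\,((j-1)t-c_j).$$
The first term is absent for $j=L$ and the second for $j=1$. Expanding the squares in $\hat J_j$ shows that the first sum in (10) is
$$-2\sum_jQ_n(B_j(t))\,c_j'(t)(\hat c_j(t)-c_j(t))+O_p(1/n).$$
By Lemma A.1(c), this equals $P_n\Delta+o_p(n^{-1/2})$.

For the second sum, let $\zeta=\tilde g_n-E\tilde g_n$. Near the $y_j$, (3) gives $E\zeta(y)^2\le Cr_n^2$ and $E\zeta'(y)^2\le C\Omega^2r_n^2$. Integrating $|\zeta'|$ gives
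$$\zeta(\log jt)-\zeta(y_j)=O_p(\eta_n\Omega r_n)=o_p(r_n).$$
Moreover $\hat J_j(t)/t=J_j(t_n^*)/t_n^*+O_p(\eta_n)$. By (9), the second sum is $(P_n-Q_n)k+O(A_n\mathrm{bias}_n)+o_p(e_n)$. Altogether,
$$\Psi_n(t)=(V+o(1))(t-t_n^*)+S_n+O(A_n\,\mathrm{bias}_n)+o_p(e_n).\tag{11}$$

By Theorem 2.1 and (9), with probability tending to one the grid lies within $2\eta_n$ of $t_n^*$ and contains a point within $1/n$ of $t_n^*-S_n/V$. At that point $|\Psi_n|\le CA_n\mathrm{bias}_n+o_p(e_n)$. The same bound therefore holds at $\tilde t_n$, and (11) gives the expansion. ∎

**Proof of Theorem 3.1.** The characteristic function of $\log X_0$ is
$$\phi(z)=\Gamma\big((1+iz)/\nu\big)\big/\Gamma(1/\nu).$$
Stirling's formula gives, uniformly for $a$ in a compact real set and $|v|\ge1$,
$$|\Gamma(a+iv)|\asymp|v|^{a-1/2}e^{-\pi|v|/2}.\tag{12}$$
On $\mathcal M_\nu$ we have $|EX^{iv}|\le|\phi(v)|$ for real $v$. With the sinc kernel, $E\tilde g_n$ is the Fourier inversion integral for $g_n$ restricted to $[-\Omega,\Omega]$. Therefore
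$$\mathrm{bias}_n\le\frac1{2\pi}\int_{|v|>\Omega}|\phi(v)|\,dv\le C\Omega^{1/\nu-1/2}e^{-\pi\Omega/(2\nu)}\le C(n\log n)^{-1/2}.$$
Also $\Omega\|K\|^2\sim\nu\pi^{-2}\log n$. For $L=2$ we have $A_n=A=0$, and for $L\ge3$ we have $A_n\to A>0$. In both cases Lemma A.2 gives the theorem. ∎

The lower bounds use one family of perturbations.

**Lemma A.3** *Suppose $A>0$, $K$ satisfies (3) with $K(0)>0$, and $\omega=\omega_n\to\infty$ with $\omega=o(n^{1/3})$. Put*
$$\kappa_n(y)=\omega K(\omega y)e^{-y^2},\qquad w_j=J_j(t_n^*)g_n(y_j),$$
$$h_n(y)=\sum_jw_j\kappa_n(y-y_j),\qquad\delta_n=\big(n\omega t^*A^2\|K\|^2\big)^{-1/2}.$$
*Assume $|h_n|\le o(\omega)\,g_n$ uniformly outside $\log D$. Then for each $\theta$ and large $n$, the function $g_n+\theta\delta_nh_n$ is the density of $\log X$ under a source $Q_{n,\theta}$. These sources satisfy $Q_{n,\theta}\to P$ and (6), and*
$$t^*(Q_{n,\theta})-t_n^*=-(\theta+o(1))\,\frac{K(0)}{\|K\|}\,\frac AV\sqrt{\frac\omega{nt^*}}.\tag{13}$$

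Proof: By (2), $\sum_jw_j=t_n^*F_{Q_n}'(t_n^*)=0$, so $\int h_n=0$. We have $|h_n|\le C\omega g_n$ everywhere and $\delta_n\omega\to0$. Thus the perturbed function is a density for large $n$. Furthermore,
$$\delta_n\int(1+e^{2y})|h_n|\,dy=O(\delta_n\log\omega),\qquad\delta_n\|h_n\|_{C^1(\log D)}=O(\delta_n\omega^2)=o(1),\tag{14}$$
so $Q_{n,\theta}\to P$.

Outside $\log D$ the integral of $|h_n|$ is bounded, so the integral of $h_n^2/g_n$ there is $o(\omega)$. On the component of $\log D$ containing $y_j$, we have $h_n=w_j\kappa_n(\cdot-y_j)+O(1)$. Hence
$$\int\frac{h_n^2}{g_n}\sim\omega\|K\|^2\sum_j\frac{w_j^2}{g_n(y_j)}\sim\omega\|K\|^2t^*A^2 .$$
Under $Q_n$, the $n$ variables $\delta_n(h_n/g_n)(\log X_i)$ are therefore centered and uniformly $o(1)$, and their variances sum to $1+o(1)$. A second order expansion of the logarithm and the Lindeberg theorem give (6).

By (14), the perturbation changes each $J_j(t_n^*)$ by $O(\delta_n\log\omega)$. It changes $g_n(y_j)$ by $\theta\delta_n(w_j\omega K(0)+O(1))$. Since $\sum_jw_jJ_j(t_n^*)=t_n^*A_n^2$, equation (2) gives
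$$F_{Q_{n,\theta}}'(t_n^*)=(\theta+o(1))\,\delta_n\omega K(0)A^2 .$$
By Lemma A.1(a), the second derivative is $V+o(1)$ between $t_n^*$ and $t^*(Q_{n,\theta})$. The mean value theorem gives (13). ∎

**Proof of Theorem 3.2.** Let $\gamma$ be the density of $\log X_0$, and let $\mu$ be the law of $\log S$ in a representation of $P$. Put
$$\alpha_n=(\log n)^{-1/2},\qquad\mu_n=(1-\alpha_n)\mu+\tfrac32\alpha_ne^{-3|y|}dy,\qquad g_n=\gamma*\mu_n .$$
Since $\int e^{2y-3|y|}dy<\infty$, this defines $Q_n\in\mathcal M_\nu$ with $Q_n\to P$.

Apply Lemma A.3 with the sinc kernel and
$$\omega=\frac\nu\pi\big(\log n-\sqrt{\log n}\big).$$
We have $g_n(y)\ge c\alpha_ne^{-3|y|}$, and $|h_n(y)|\le C\sum_je^{-(y-y_j)^2}$ outside $\log D$. There the ratio $|h_n|/g_n$ is $O(1/\alpha_n)=o(\omega)$, as the lemma requires. Since $K(0)/\|K\|=\pi^{-1/2}$, the right side of (13) is $-(\theta+o(1))\sigma_n$.

It remains to show that $Q_{n,\theta}\in\mathcal M_\nu$. The Fourier transform of $\kappa_n$ is the entire function
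$$\hat\kappa_n(z)=\int e^{izy}\kappa_n(y)\,dy=\frac1{2\sqrt\pi}\int_{-\omega}^\omega e^{-(z-v)^2/4}\,dv .$$
The function $1/\phi$ is also entire. By (12),
$$|1/\phi(z)|\le C(1+|z|)^Ce^{\pi|\mathrm{Re}\,z|/(2\nu)}\qquad\text{for }|\mathrm{Im}\,z|\le3 .$$
Define
$$\lambda_n(y)=\frac1{2\pi}\int_{\mathbb R}e^{-izy}\,\frac{\hat\kappa_n(z)}{\phi(z)}\,dz,$$
which is real by conjugate symmetry. The Gaussian decay of $\hat\kappa_n$ allows us to move the line of integration to $\mathrm{Im}\,z=-3\,\mathrm{sign}(y)$. Integrating first in $z$ and then in $v$, we get
$$|\lambda_n(y)|\le C\omega^Ce^{\pi\omega/(2\nu)}e^{-3|y|}=C\omega^C\sqrt n\,e^{-\frac12\sqrt{\log n}}\,e^{-3|y|}.$$
Thus $\lambda_n$ is integrable, and comparing Fourier transforms gives $\gamma*\lambda_n=\kappa_n$. The bound also shows that $\delta_n|\lambda_n(y)|\le o(\alpha_n)e^{-3|y|}$, uniformly in $y$.

Consequently the measure
$$\mu_{n,\theta}=\mu_n+\theta\delta_n\sum_jw_j\lambda_n(y-y_j)\,dy$$
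is non-negative for large $n$. It has mass one because $\sum_jw_j=0$, and it integrates $e^{2y}$. As $\gamma*\mu_{n,\theta}=g_n+\theta\delta_nh_n$, we conclude that $Q_{n,\theta}\in\mathcal U_\varepsilon$ for large $n$. Theorem A.1(v) gives the lower bound.

If $\tilde t_n$ did not attain the bound, there would be $Q_n\to P$ in $\mathcal M_\nu$ whose risks exceed $E\ell(|\xi|)$ by a fixed amount along a subsequence. This contradicts Theorem 3.1. ∎

**Proof of Theorem 3.3.** In (a), the $g_n$ are bounded in $C^\beta(\log D)$. Taylor's formula gives $\mathrm{bias}_n=O(\Omega^{-\beta})=O(r_n)$. Since $\beta>1$, we have $\Omega=o(n^{1/3})$, and Lemma A.2 applies.

For (b), use Lemma A.3 with $Q_n=P$, $\omega=n^{1/(2\beta+1)}$ and a compactly supported $C^\infty$ kernel with $K(0)>0$. Then $h_n$ vanishes outside $\log D$ for large $n$, and
$$\|q_{n,\theta}-p\|_{C^\beta(D)}\le C|\theta|\delta_n\omega^{\beta+1}\le C|\theta|.$$
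Fix $\theta\in(0,1]$ so small that $Q_{n,\theta}\in\mathcal H_\beta(R)$. By (13), there is $c>0$ such that the optimal widths of $P$ and $Q_{n,\theta}$ eventually differ by at least $2cn^{-\beta/(2\beta+1)}$. By (6), the total variation distance between the two sample laws tends to $\Pr(|\xi|\le\theta/2)<1/2$. The two error probabilities of any estimate therefore eventually sum to at least $1/2$. ∎

**Proof of Theorem 4.1.** Write $\rho=e^{-b^*}$, $t=t^*+u/N$ and $b=Nt=b^*+u$. By (5),
$$N^2\rho\sim b^*/6\to\infty,\qquad t^{*2}\sim6b^*\rho .$$
In both parts $n\ge cN^2/\log N$, so $N(\log n)/n\le C(\log N)^2/N$.

*Step 1: the bounded bins.* Apply Bernstein's inequality and a union bound to the intervals whose endpoints are quantiles of $P$ of order $i/n$. With probability tending to one, all intervals $I$ then satisfy
$$|(P_n-P)I|\le C\big(\sqrt{P(I)\log n/n}+\log n/n\big).$$
On this event, integration by parts gives
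$$\big|(P_n-P)\big[(x-a)^k1_{B_j(t)}\big]\big|\le Ct^k\left(\sqrt{\frac{P(B_j(t))\log n}n}+\frac{\log n}n\right)\tag{15}$$
for all $t>0$, $j\le N$, $k=0,1,2$ and $a$ in the closure of $B_j(t)$. Taking $k=2$ and summing by the Cauchy-Schwarz inequality, we get, uniformly in $t$,
$$\sum_{j\le N}v_{P_n}(B_j(t))=(1-\psi(t))(1-e^{-b})+t^2\,o(1/b^*).\tag{16}$$

We also get
$$P_n(B_j(t))\,(\hat c_j(t)-c_j(t))^2\le Ct^2(\log n)/n,\qquad j\le N.\tag{17}$$
Indeed, if $P(B_j)$ exceeds a large multiple of $(\log n)/n$, then $P_n(B_j)\ge P(B_j)/2$, and we use (15) with $k=1$. Otherwise $P_n(B_j)\le C(\log n)/n$, and we use $|\hat c_j-c_j|\le t$.

*Step 2: tightness.* Put
$$M_n(u)=\frac{\hat F_n(t)-t^{*2}/12}\rho,\qquad\Sigma_n(u)=\frac{v_{P_n}([b,\infty))}\rho .$$
The function $1-\psi$ is increasing and equals $t^2/12+O(t^4)$ near zero. For $2t^*\le t\le1$, (16) gives $\hat F_n(t)\ge(1/3-o(1))t^{*2}$. For $t>1$, $\hat F_n(t)\ge v_{P_n}([0,1))$, which has a positive limit. So $\inf_{u\ge b^*}M_n(u)\to\infty$ in probability.

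Uniformly for $|u|<b^*$, (16) gives
$$M_n(u)=(1+o(1))\Big(u+\frac{u^2}{2b^*}\Big)+\Sigma_n(u)+o(1)(1+e^{-u}).\tag{18}$$
The function $\Sigma_n$ is non-negative and non-increasing. The overshoots above $b$ are i.i.d. standard exponential. Hence $m_n\Sigma_n(u)$ equals $\sum_i(X_i-b-1)^21\{X_i\ge b\}$ minus a non-negative variable of mean at most one. This sum has mean $m_ne^{-u}$ and variance at most $9m_ne^{-u}$. The Chebyshev and Markov inequalities give
$$\Pr\big(|e^u\Sigma_n(u)-1|>\epsilon\big)\le C_\epsilon e^u/m_n .\tag{19}$$

Let $U$ be a positive integer. Apply (19) with $\epsilon=1/2$ at the integers in $(-b^*,-U]$, and use monotonicity. Outside an event of probability $Ce^{-U}/m_n$, we obtain $\Sigma_n(u)\ge e^{-u}/(2e)$ on that whole range. By (18), for large $n$,
$$M_n(u)\ge e^{|u|}/6-2|u|-1\quad(-b^*<u\le-U),\qquad M_n(u)\ge u/2-1\quad(U\le u<b^*).$$
Since $M_n(0)=O_p(1)$, the sequence $\hat u_n$ is tight. On compact sets, (18) reduces to
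$$M_n(u)=u+\Sigma_n(u)+o_p(1).\tag{20}$$

*Step 3: part (b).* Let $Y_{n,1}>Y_{n,2}>\cdots$ be the ordered values of $X_i-b^*$, and put $Y_{n,0}=\infty$. By the Poisson approximation to the binomial, they converge jointly in law to the $Y_k$. Define $z_{n,k}$ as $z_k$, with $Y_{n,i}$ and $m_n$ in place of $Y_i$ and $m$. Then
$$u+\Sigma_n(u)=z_{n,k}+(u-Y_{n,k})\qquad\text{for }Y_{n,k}<u\le Y_{n,k-1}.$$

Almost surely $Y_k=\log(m/k)+o(1)$. The sum of squares in $z_k$ thus grows at least linearly, and $z_k\to\infty$. The $z_k$ are almost surely distinct, because $Y_k$ has a density given its predecessors. So $k^*$ is well defined.

By tightness of $\hat u_n$, the index of the interval containing it is tight. By (20), with probability tending to one this index minimizes $z_{n,k}$ among any fixed finite set of indices containing it, and $\hat u_n$ is within $o_p(1)$ of the left endpoint of its interval. Since the limits $z_k$ are distinct, $\hat u_n\Rightarrow Y_{k^*}$.

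*Step 4: part (a).* By (19), monotonicity and (20), $M_n(u)\to u+e^{-u}$ in probability, uniformly on compact sets. Hence $\hat u_n\to0$ in probability, and we may restrict attention to $|u|\le1$. There (4) gives, uniformly,
$$\frac{d^2}{du^2}\,\frac{F_P(t)}\rho=\frac{-\psi''+e^{-b}(\psi''-2N\psi'+N^2\psi)}{N^2\rho}\to e^{-u}.\tag{21}$$

We first bound the centroid correction (7). For the last bin, Theorem A.1(i) gives $\mathbb G_n[(x-b-1)1\{x\ge b\}]=O_p(\sqrt\rho)$ uniformly. Also $P_n(B_L(t))\ge c\rho$ for all $|u|\le1$, with probability tending to one. So the last bin contributes $O_p(1/n)$. By (17) and $\log n=b^*+\log m_n$,
$$\sup_{|u|\le1}\frac{R_n(t)}\rho=O_p\left(\frac1{m_n}+\frac{b^{*2}(b^*+\log m_n)}{Nm_n}\right)=o_p(m_n^{-2/3}).\tag{22}$$

Next we use (1). On the bounded bins $|\Delta_t(x)|\le2(x+1)$, and on the last bin $|\Delta_t(x)|=2N|x-b-1|$. Thus $\|\Delta_t\|_{L^2(P)}\le CN\sqrt\rho$. The jumps are
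$$J_j(t)=t(t-2c_1(t))=O(t^3)\quad(j<N),\qquad J_N(t)=-1+O(t^2).$$
For $|u|\le\delta$, each threshold moves by at most $\delta$. Moreover $Nt^{*3}=o(\sqrt\rho)$. Applying Theorem A.1(i) to each jump separately, we find
$$\mathbb G_n(f_t-f_{t^*})=-\mathbb G_n\big(1\{x<b\}-1\{x<b^*\}\big)+\mathrm{rem}(u),$$
where, uniformly for $\delta\le1$,
$$E\sup_{|u|\le\delta}|\mathrm{rem}(u)|\le C\delta\sqrt\rho+o(1)\sqrt{\rho\delta}.$$
The expected supremum of the leading term is at most $C\sqrt{\rho\delta}$.

Apply Theorem A.1(iii) to $P_nf_t/\rho$ as a function of $u$, with $\varphi_n(\delta)=C\sqrt{\delta/m_n}$. By (21) and (22), it gives $\hat u_n=O_p(m_n^{-1/3})$. Finally, use Theorem A.1(ii) with $v_n=1-\rho$ and $\epsilon_n=\rho m_n^{-1/3}$, for which $n\epsilon_n=m_n^{2/3}\to\infty$. We obtain
$$m_n^{2/3}\big\{M_n(m_n^{-1/3}v)-M_n(0)\big\}\Rightarrow\tfrac12v^2+W(v).$$
The minimizer of the limit has the law of $2^{2/3}Z$, and Theorem A.1(iv) completes the proof. ∎
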